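\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Exact Recovery for Mixed Linear Regression with Well-Separated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hand and Joshi, which states that a second-order cone program recovers every component of a noiseless mixed linear regression from well-separated and balanced data. The original proof constructs and verifies a dual certificate. We replace the certificate with a one-line inequality: the estimates belonging to one class cannot drift toward the other classes without moving away from each other. The only tools are the Cauchy--Schwarz and triangle inequalities. The same argument also gives recovery from data that is only approximately balanced.
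\end{abstract}

\section{Introduction}

We consider noiseless mixed linear regression with $m$ measurements and $k\ge 2$ classes. The index set $\{1,\dots,m\}$ is divided into unknown nonempty classes $S_1,\dots,S_k$, which carry distinct unknown coefficient vectors $\beta_1,\dots,\beta_k\in\mathbb{R}^d$. One observes pairs $(a_i,b_i)\in\mathbb{R}^d\times\mathbb{R}$ with
\begin{equation}\label{model}
a_i^\top\beta_p=b_i\quad\text{for } i\in S_p,
\end{equation}
and the task is to find both the classes and the coefficients. We write $n_p$ for the size of $S_p$ and $\ell_i$ for the index of the class that contains $i$.

Many guarantees for this problem assume random measurements. For two classes, the authors in \cite{Yi} analyze alternating minimization, and the authors in \cite{Chen} analyze a lifted convex program. A nonconvex method for more classes is studied in \cite{Zhong}. Hand and Joshi \cite{HJ} take a deterministic approach. They adapt the convex clustering objective of \cite{Hocking}, and they prove exact recovery for any number of classes under a well-separation condition and a balance condition. In \cite{Wang}, these two conditions are avoided by solving a mixed-integer program instead of a convex one.

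To our knowledge, the proof in \cite{HJ} is the only earlier proof of their theorem. It rests on a dual certificate, consisting of a scalar for each measurement and a vector for each pair of measurements in a common class. Vectors of a similar form are used to prove recovery for convex clustering in \cite{Sun}, which builds on \cite{Panahi}.

The contribution of this paper is a direct proof of the full theorem of \cite{HJ}, including uniqueness. No certificate is constructed, and no earlier result is invoked. The proof consists of Lemma \ref{drift} and the half page that follows it.

\subsection{Convex Program and Main Result}

The program of \cite{HJ} picks one point from each measurement hyperplane so that the total pairwise distance is as small as possible:
\begin{equation}\label{program}
\min_{z_1,\dots,z_m\in\mathbb{R}^d}\ \sum_{i=1}^m\sum_{j=1}^m\|z_i-z_j\|_2
\quad\text{subject to}\quad a_i^\top z_i=b_i,\ \ i\in\{1,\dots,m\}.
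\end{equation}
By \eqref{model}, the true assignment $z_i^\sharp=\beta_{\ell_i}$ is feasible.

The assumptions of the theorem involve the unit vectors between components and their weighted averages,
\begin{equation}\label{directions}
v_{pq}=\frac{\beta_p-\beta_q}{\|\beta_p-\beta_q\|_2}\quad(p\ne q),
\qquad
v_p=\frac{1}{m-n_p}\sum_{q\ne p}n_qv_{pq}.
\end{equation}
Note that $v_{qp}=-v_{pq}$ and $\|v_p\|_2\le1$. Let $P_{v_p}$ and $P_{v_p^\perp}$ denote the orthogonal projections onto the line spanned by $v_p$ and onto its orthogonal complement. For $i\in S_p$, the tilt of $a_i$ away from that line is
\begin{equation}\label{tilt}
w_i=\sign(v_p^\top a_i)\,\frac{P_{v_p^\perp}a_i}{\|P_{v_p}a_i\|_2}.
\end{equation}
The measurements are called \emph{well-separated} if
\begin{equation}\label{separation}
\max_{1\le i\le m}\|w_i\|_2<\frac12\min_{1\le p\le k}\frac{n_p}{m},
\end{equation}
and they are called \emph{balanced} if
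\begin{equation}\label{balance}
\sum_{i\in S_p}w_i=0\quad\text{for every } p.
\end{equation}
These are conditions (5) and (6) of \cite{HJ}. As there, they presuppose that the quotient in \eqref{tilt} is defined, i.e.\ that $v_p^\top a_i\neq0$ for $i\in S_p$. In words, the tilts are small and cancel within each class.

\begin{theorem}[Hand and Joshi \cite{HJ}]\label{main}
Suppose that the measurements obey \eqref{model}, \eqref{separation} and \eqref{balance}, and that $\{a_i:i\in S_p\}$ spans $\mathbb{R}^d$ for every $p$. Then $(\beta_{\ell_1},\dots,\beta_{\ell_m})$ is the only minimizer of \eqref{program}.
\end{theorem}

\subsection{Discussion and future work}

Our proof follows one number for each class, its drift $\delta_p=\sum_{i\in S_p}v_p^\top(\beta_p-z_i)$ toward the other classes. The drifts lower the between-class part of the objective by at most $\sum_p2(m-n_p)\delta_p$. On the other hand, the constraints force the distances inside class $p$ to add up to at least $2m\delta_p$. Drifting therefore costs more than it saves.

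Two steps are retained from \cite{HJ}: the linear lower bound on the between-class distances, and the final use of the spanning assumption. Proving recovery through an inequality on the null space of the measurements is a standard strategy in compressed sensing, see \cite{CDD}, and it is applied to total variation on graphs in \cite{Jung}. Lemma \ref{drift} uses the familiar fact that pairing with a mean-zero family is unaffected by subtracting a constant. It is a relative of the fact that convex clustering fuses any set of small diameter, see \cite{Panahi,Dunlap}. What we add is the observation that, once the measurements are rescaled, this step does all the work of the certificate.

The authors of \cite{HJ} ask how much imbalance the program can tolerate. Corollary \ref{imbalance} gives an explicit sufficient level. We do not claim that this level is optimal, and we do not treat noisy measurements.

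\subsection{Organization of the paper}

Section \ref{notation} fixes notation. Section \ref{proofsection} proves Theorem \ref{main} and then compares the argument with the original one. Section \ref{further}, which is not needed for Theorem \ref{main}, treats imbalanced data and shows that the constant in \eqref{separation} is sharp.

\subsection{Notation}\label{notation}

We write $Z=(z_1,\dots,z_m)$, and $f(Z)$ denotes the objective of \eqref{program}. The true assignment is $Z^\sharp=(\beta_{\ell_1},\dots,\beta_{\ell_m})$. For $v\ne0$, the unit vector $v/\|v\|_2$ is denoted by $\hat v$. Sums over $i,j$ run over ordered pairs.

\section{Proof}\label{proofsection}

We will compare $f(Z)$ with $f(Z^\sharp)$ for an arbitrary feasible $Z$. We first show that points confined to hyperplanes with nearly equal normals cannot drift along the mean normal unless they spread out.

\begin{lemma}\label{drift}
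Let $x_1,\dots,x_n\in\mathbb{R}^d$ have mean $v$, with $\|x_i-v\|_2\le r$ for all $i$. If $h_1,\dots,h_n\in\mathbb{R}^d$ satisfy $x_i^\top h_i=0$ for all $i$, then
\[
\sum_i v^\top h_i\ \ge\ -\frac rn\sum_{i,j}\|h_i-h_j\|_2 .
\]
\end{lemma}

\begin{proof}
For each fixed $j$,
\begin{equation}\label{key}
\sum_i v^\top h_i=\sum_i(v-x_i)^\top h_i=\sum_i(v-x_i)^\top(h_i-h_j)\ \ge\ -r\sum_i\|h_i-h_j\|_2 .
\end{equation}
The three steps use $x_i^\top h_i=0$, then $\sum_i(v-x_i)=0$, then Cauchy--Schwarz. Now average over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Z$ be feasible. Put $h_i=z_i-\beta_{\ell_i}$, so that $a_i^\top h_i=0$, and put
\[
W_p=\sum_{i,j\in S_p}\|z_i-z_j\|_2=\sum_{i,j\in S_p}\|h_i-h_j\|_2 .
\]
If $i\in S_p$ and $j\in S_q$ with $p\ne q$, then Cauchy--Schwarz gives
\[
\|z_i-z_j\|_2\ \ge\ v_{pq}^\top(z_i-z_j)=\|\beta_p-\beta_q\|_2+v_{pq}^\top h_i+v_{qp}^\top h_j .
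\]
Sum this over all such pairs. The last two terms contribute equally by symmetry, so \eqref{directions} yields
\begin{equation}\label{between}
f(Z)-f(Z^\sharp)\ \ge\ \sum_{p=1}^k\Big(W_p+2(m-n_p)\sum_{i\in S_p}v_p^\top h_i\Big).
\end{equation}

For $i\in S_p$, definition \eqref{tilt} says that $a_i=(\hat v_p^\top a_i)(\hat v_p+w_i)$. Hence $x_i=v_p+\|v_p\|_2\,w_i$ is a multiple of $a_i$, and $x_i^\top h_i=0$. These $x_i$ have mean $v_p$ by \eqref{balance}, and they lie within distance $n_p/(2m)$ of $v_p$ by \eqref{separation} and $\|v_p\|_2\le1$. Lemma \ref{drift} gives $\sum_{i\in S_p}v_p^\top h_i\ge-W_p/(2m)$, and \eqref{between} becomes
\begin{equation}\label{growth}
f(Z)-f(Z^\sharp)\ \ge\ \sum_{p=1}^k\frac{n_p}{m}\,W_p .
\end{equation}

If $f(Z)\le f(Z^\sharp)$, it follows that every $W_p$ is zero, so $h_i$ is constant on each class $S_p$. This constant is orthogonal to the spanning set $\{a_i:i\in S_p\}$ and therefore vanishes. Thus $Z=Z^\sharp$.
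\end{proof}

\subsection{Relation to the Dual Certificate}

The proof in \cite{HJ} has two parts. The first is a lemma showing that, under the spanning assumption, it suffices to find scalars $\nu_i$ and vectors $\xi_{ij}$ such that, for all $p$ and all $i,j\in S_p$,
\[
\nu_ia_i=\sum_{l\in S_p\setminus\{i\}}\xi_{il}+(m-n_p)v_p,
\qquad \|\xi_{ij}\|_2<1,
\qquad \xi_{ij}=-\xi_{ji}.
\]
The second exhibits a solution, which is found as the least-norm solution of a block linear system, and checks the three conditions.

As duality suggests, the certificate can be recovered from our argument. Average the equalities in \eqref{key} over $j$, symmetrize in $i$ and $j$, and multiply by $m-n_p$. The result is
\[
(m-n_p)\sum_{i\in S_p}v_p^\top h_i=-\frac12\sum_{i,j\in S_p}\xi_{ij}^\top(h_i-h_j),
\qquad \xi_{ij}=\frac{m-n_p}{n_p}(x_i-x_j),
\]
and these are the vectors chosen in \cite{HJ}. The simplification is that \eqref{key} can be bounded as it stands, for a single anchor point $j$. As a result, the multipliers, the antisymmetry requirement, the $m$ vector equations and the lemma that converts them into an inequality all drop out.

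\section{Further Results}\label{further}

In this section we record what else the argument gives. Conditions \eqref{separation} and \eqref{balance} were used only to produce the vectors $x_i$, and Lemma \ref{drift} does not require $x_i-v_p$ to be orthogonal to $v_p$. We are therefore free to rescale the measurements in other ways.

\begin{theorem}\label{general}
Suppose that \eqref{model} holds and that $\{a_i:i\in S_p\}$ spans $\mathbb{R}^d$ for every $p$. Suppose also that each $a_i$ has a scalar multiple $x_i$ such that, for every $p$,
\[
\frac1{n_p}\sum_{i\in S_p}x_i=v_p
\qquad\text{and}\qquad
r_p:=\max_{i\in S_p}\|x_i-v_p\|_2<\frac{n_p}{2(m-n_p)} .
\]
Then $Z^\sharp$ is the only minimizer of \eqref{program}.
\end{theorem}

\begin{proof}
Inequality \eqref{between} was derived without \eqref{separation} or \eqref{balance}. Combining it with Lemma \ref{drift} gives, for every feasible $Z$,
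\[
f(Z)-f(Z^\sharp)\ \ge\ \sum_{p=1}^k\Big(1-\frac{2(m-n_p)r_p}{n_p}\Big)W_p .
\]
Every coefficient is positive, so the last paragraph of the proof of Theorem \ref{main} applies.
\end{proof}

First, we apply this to imbalanced data. For $i\in S_p$, let $y_i=\hat v_p+w_i$, which is a nonzero multiple of $a_i$. Define
\[
\bar w_p=\frac1{n_p}\sum_{i\in S_p}w_i,
\qquad \tau_p=\|\bar w_p\|_2,
\qquad G_p=\frac1{n_p}\sum_{i\in S_p}y_iy_i^\top .
\]
Here, $\tau_p$ is the measure of imbalance used in the simulations of \cite{HJ}. Under the spanning assumption, the smallest eigenvalue $\lambda_p$ of $G_p$ is positive.

\begin{corollary}\label{imbalance}
Theorem \ref{main} remains true if \eqref{balance} is replaced by the weaker condition that $\tau_p\le\lambda_p\big(\frac{n_p}{2m}\big)^2$ for every $p$.
\end{corollary}

\begin{proof}
For $i\in S_p$, let $x_i=\|v_p\|_2\,(y_i-y_iy_i^\top G_p^{-1}\bar w_p)$. This is a multiple of $a_i$, and its mean over $S_p$ is $\|v_p\|_2(\hat v_p+\bar w_p-\bar w_p)=v_p$. Since $\|v_p\|_2\le1$ and $\|y_i\|_2^2=1+\|w_i\|_2^2\le2$,
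\[
\|x_i-v_p\|_2\ \le\ \|w_i\|_2+\frac{2\tau_p}{\lambda_p}\ \le\ \frac{n_p}{2m}\Big(1+\frac{n_p}{m}\Big)\ <\ \frac{n_p}{2(m-n_p)} .
\]
Hence Theorem \ref{general} applies.
\end{proof}

Second, we consider the constants. For balanced data, the choice $x_i=v_p+\|v_p\|_2w_i$ in Theorem \ref{general} allows \eqref{separation} to be relaxed to $\|v_p\|_2\|w_i\|_2<n_p/(2(m-n_p))$ for $i\in S_p$. This relaxation can also be read off from the bound on $\|\xi_{ij}\|_2$ in \cite{HJ}. The following example shows that its threshold cannot be raised in general.

Let $d=k=2$, $\beta_1=(1,0)$ and $\beta_2=(0,0)$, and let $n_1\le n_2$ be even. Fix $t>0$. In each class, let half of the $a_i$ equal $(1,t)$ and half equal $(1,-t)$. The data is balanced, each class spans $\mathbb{R}^2$, and $\|v_p\|_2=1$ and $\|w_i\|_2=t$ for all $p$ and $i$. So recovery holds if $t<n_1/(2n_2)$. For $s\ge0$, put $z_i=(1-st,\pm s)$ when $i\in S_1$ and $a_i=(1,\pm t)$, and put $z_i=0$ when $i\in S_2$. This $Z$ is feasible, it equals $Z^\sharp$ at $s=0$, and
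\[
f(Z)=n_1^2s+2n_1n_2\sqrt{(1-st)^2+s^2}.
\]
The right derivative at $s=0$ is $n_1^2-2n_1n_2t$, so $Z^\sharp$ is not a minimizer if $t>n_1/(2n_2)$. The ratio of this threshold to $n_1/m$ tends to $\frac12$ as $n_2\to\infty$ with $n_1$ fixed. Hence the factor $\frac12$ in \eqref{separation} cannot be replaced by any larger absolute constant.

\end{document}
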